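# Safely Observable Data in Parametric Discrete Event Systems with Presburger Guards: Density, Inapproximability, and Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract—** In the event-parameters extended finite automata (EP-EFAs) of Deng, Qiu and Yang, a fixed predicate determines which data values an intruder sees. We ask how large the set of visible values can be if the system is to remain opaque. We consider natural-number data and Presburger guards, and treat current-state, initial-state and infinite-step opacity. Let $\rho(S)$ be the supremum of the lower densities of the visible sets that keep the system $S$ opaque. Firstly, we prove that no algorithm approximates $\rho(S)$ within a certain absolute constant, even for two-state systems. Secondly, we prove that it is nevertheless decidable whether $\rho(S)>0$. When this holds, a visible set of positive lower density can be synthesized as a finite automaton on binary digits, whereas a Presburger predicate may not suffice. The proof gives an effective characterization of the Presburger relations that have a solution in every set of positive density. Thirdly, we prove that it is decidable whether $\rho(S)=1$.

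**Index Terms—** Opacity, discrete event systems, extended finite automata, mask synthesis, Presburger arithmetic.

## I. Introduction

A discrete event system (DES) is opaque if an intruder can never be certain that its behavior is secret. Deng, Qiu and Yang [1] studied opacity for systems whose events carry tuples of data. Their EP-EFAs are close to the extended symbolic automata of [2]. In their model the intruder sees a data value exactly when it satisfies a given predicate $\vartheta$, and they verify three opacity properties for a given $\vartheta$.

A designer also has to choose $\vartheta$. Hiding more values never destroys opacity, so the natural question is: *what fraction of the data values can be left visible?* For finite alphabets, Cassez, Dubreil and Marchand [3] studied the choice of a largest static mask, where there are only finitely many candidates. For EP-EFAs there are uncountably many, and the guards tie different values together. For instance, a two-state system can be opaque exactly when the visible values contain no three-term arithmetic progression.

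The question therefore touches logic and additive combinatorics. Ramsey quantifier elimination decides whether an *infinite* set can avoid a Presburger relation [4], [5]. Frankl, Graham and Rödl [6] characterized the homogeneous linear systems that are solvable in every dense set. For linear inequalities, the coloring version was studied in [7], [8]. For polynomial equations, solvability in every dense set is undecidable [9].

These results do not decide the density question for Presburger relations, which mix equations, inequalities and congruences. Moreover, opacity is more than the avoidance of a relation, because an innocent explanation of an observation may require suitable *hidden* values to exist. We know of no earlier work on the question.

For data in $\mathbb N$ and Presburger guards, we obtain the following results for all three opacity properties.

1. The optimal lower density $\rho(S)$ cannot be approximated within an additive error of $5\cdot10^{-7}$ (Theorem 1).
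2. It is decidable whether $\rho(S)>0$, and a witness recognized by a finite automaton can be computed (Theorem 4). For this we eliminate the hidden values (Theorem 2), and characterize the Presburger relations that no dense set avoids (Theorem 3).
3. It is decidable whether $\rho(S)=1$. In that case, ultimately periodic visible sets achieve every density below 1 (Theorem 5).

Section II recalls the model, and Section III formulates the problem. Section IV proves inapproximability. Section V gives the two decision procedures, and Section VI concludes.

## II. Parametric Models

Let $\mathbb N=\{0,1,\dots\}$ and $[m:n]=\{m,\dots,n\}$. We write $\mathbf 1$ for the all-ones vector, and $\|\theta\|$ for the distance from a real $\theta$ to the nearest integer. For $V\subseteq\mathbb N$, the *lower* and *upper densities* are the lower and upper limits of $|V\cap[1:N]|/N$. The *upper Banach density* is $\lim_N\sup_m|V\cap[m+1:m+N]|/N$.

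A *Presburger relation* is a subset of $\mathbb N^k$ that is first-order definable from addition. Presburger arithmetic is decidable, and it eliminates quantifiers in favor of linear inequalities and congruences. Every Presburger relation is effectively a finite union of *linear sets*
$$b+\mathbb Np_1+\dots+\mathbb Np_r,\qquad b,p_i\in\mathbb N^k,\ p_i\ne0$$
[12]. We call these sets its *components*, and the $p_i$ their *periods*.

**Definition 1 ([1]).** An *EP-EFA* $S$ has a finite set $Q$ of states, initial states $Q_0\subseteq Q$, and finitely many transitions $q\xrightarrow[k]{\varphi}\hat q$. Here $k\ge0$ is the *step-length* and the *guard* $\varphi$ is a $k$-ary predicate. A *run* is a path in which each transition carries a tuple satisfying its guard. The set of data values in a run $u$ is denoted by $\operatorname{val}(u)$.

Event tags are not observed in [1], so we omit them.

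**Definition 2 ([1]).** Let $V$ be the set of values satisfying $\vartheta$. Values in $V$ are *visible*, and the others are *hidden*. The *observation* $\theta_V(u)$ is obtained from the tuples of $u$ by deleting the hidden entries and then the empty tuples. The remaining tuples are its *units*.

## III. Problem Formulation and Assumptions

- **Assumption 1.** The data domain is $\mathbb N$, and the guards are Presburger formulas.
- **Assumption 2.** The intruder knows $S$ and $V$. The designer may choose any $V\subseteq\mathbb N$.

**Definition 3.** Let $Q_s$ and $Q_{ns}$ be the secret and non-secret states.

- *Current-state opacity:* every run from $Q_0$ to $Q_s$ has the same observation as some run from $Q_0$ to $Q_{ns}$.
- *Initial-state opacity*, where $Q_s,Q_{ns}\subseteq Q_0$: every run from $Q_s$ has the same observation as some run from $Q_{ns}$.
- *Infinite-step opacity:* for every run $u\hat u$ from $Q_0$ with $u$ ending in $Q_s$, there is a run $v\hat v$ from $Q_0$ with $v$ ending in $Q_{ns}$, $\theta_V(v)=\theta_V(u)$ and $\theta_V(\hat v)=\theta_V(\hat u)$.

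These are the properties verified in [1, Sec. V]. Fix any one of them.

**Definition 4.** A set $V$ is *safe* if $S$ is opaque under $\theta_V$. Let $\rho(S)$ be the supremum of the lower densities of safe sets, with $\rho(S)=0$ if there are none.

If $V'\subseteq V$, then $\theta_{V'}(u)$ is determined by $\theta_V(u)$. Hence *subsets of safe sets are safe*.

We say that $V$ *avoids* $R\subseteq\mathbb N^k$ if $V^k\cap R=\varnothing$.

**Proposition 1.** For every Presburger relation $R\subseteq\mathbb N^k$, one can construct a two-state system $S_R$ whose safe sets are exactly the sets avoiding $R$.

*Proof.* Give the non-secret initial state $q_0$ a self-loop with the true guard for each step-length in $[1:k-1]$. Add a transition with guard $R$ from $q_0$ to the secret state $q_1$. The self-loops produce every sequence of units over $V$ of lengths less than $k$. So the secret is revealed exactly by a unit of length $k$, that is, by a tuple in $V^k\cap R$.

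This proves the current-state case. It also proves the infinite-step case, since $q_1$ has no outgoing transition. For initial-state opacity, let the transition with guard $R$ go from $q_1$ to $q_0$, and make both states initial. ∎

**Example 1.** Let $R=\{(x,y):2x\le y\le3x\}$. The numbers whose first decimal digit is 1 avoid $R$, so $\rho(S_R)\ge1/9$. However, every infinite Presburger set contains an infinite arithmetic progression, and hence a pair in $R$. So every safe Presburger set is finite.

## IV. Inapproximability of the Optimal Density

A configuration of a Turing machine consists of a state and an arbitrary two-way infinite tape. It is *immortal* if the computation from it never halts. The existence of an immortal configuration is undecidable [13].

As in [14], we encode a configuration by two real numbers. The difficulty is that the encoding must survive the deletion of a constant fraction of $V$. We therefore store the two numbers as the frequencies of a coloring and read them from differences of colors, in the spirit of self-correction [15]. Successive configurations are stored at successive scales.

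The first part of the following lemma is the standard averaging argument for approximate homomorphisms, cf. [16].

**Lemma 1.**

1. Suppose $f:\{1,2,\dots\}\to\mathbb R/\mathbb Z$ satisfies $\|f(z+z')-f(z)-f(z')\|\le\eta<1/4$ for all $z,z'$. Then there is $\alpha$ with $\|f(z)-\alpha z\|\le\eta$ for all $z$.
2. If $\|z\theta\|<1/3$ for all $z\in[1:Z]$, then $\|\theta\|<1/(3Z)$.

*Proof.* 1) Let $e(z,z')\in[-\eta,\eta]$ represent $f(z+z')-f(z)-f(z')$. The identity
$$e(z,z')+e(z+z',z'')=e(z',z'')+e(z,z'+z'')$$
holds modulo 1, and hence in $\mathbb R$ because $4\eta<1$. Let $g(z)$ be the value of a fixed translation-invariant mean on $e(z,\cdot)$. Averaging over $z''$ gives $e(z,z')=g(z)+g(z')-g(z+z')$. Thus $f+g$ is additive, and $|g|\le\eta$.

2) Put $t=\|\theta\|<1/3$. If $zt<1/3$ and $z<Z$, then $(z+1)t<2/3$, so $\|(z+1)\theta\|<1/3$ forces $(z+1)t<1/3$. The claim follows by induction. ∎

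**Theorem 1.** From a Turing machine one can compute a two-state EP-EFA $S$ with Presburger guards such that

- $\rho(S)\ge1/124375$ if the machine has an immortal configuration;
- $\rho(S)\le1/156250$ otherwise.

Consequently, no algorithm approximates $\rho(S)$ within an additive error of $5\cdot10^{-7}$.

*Proof.* **Rules.** Take a large multiple $B$ of 3, and identify the states and tape symbols with distinct digits in $[B/3:2B/3-1]$. Write a configuration with state $q$ and head on $a_0$ as the pair $(a_{-1}a_{-2}\dots,\ qa_0a_1\dots)$. A step replaces two prefixes according to one of finitely many *rules* $(s_1,s_2)\to(s_1',s_2')$. These have the form $(\epsilon,qa)\to(b,q')$ for a right move, and $(c,qa)\to(\epsilon,q'cb)$ for a left move.

Any infinite sequence of pairs of base-$B$ digit sequences linked by rules yields an immortal configuration. To see this, keep the leading state digit and replace every other digit that is not a tape symbol by the blank.

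For a digit word $s$, let $m(s)$ be the midpoint of the interval of numbers in $[0,1)$ whose expansion begins with $s$.

**The relation.** Read $625x+25c_1+c_2\in V$, where $c_1,c_2\in[0:24]$, as "site $x$ has color $c(x)=(c_1,c_2)$". We impose three conditions.

(C1) Site 0 has no color, no site has two colors, and no colored sites satisfy $2x<y<100x$.

Under (C1), being within a factor 2 of each other is an equivalence relation on colored sites. Call its classes *clusters*. A *measurement of* $z\ge1$ in a cluster $C$ is a value
$$(c(x+z)-c(x))/25\in(\mathbb R/\mathbb Z)^2,\qquad x,\,x+z\in C.$$

(C2) Any two measurements of the same $z$ in one cluster are within $1/25$ in each coordinate.

(C3) If clusters $C\ni x$ and $C'\ni y$ satisfy $100x\le y\le250x$, then some rule *fits* $(C,C')$. This means that the following hold for $i=1,2$.

- (a) For $z\in[1:B^{|s_i|}]$, every measurement $f$ of $z$ in $C$ has $\|f_i-z\,m(s_i)\|\le\frac16+\frac1{25}$. The same holds for $C'$ and $s_i'$.
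- (b) For $z\ge1$, all measurements $f$ of $B^{|s_i|}z$ in $C$ and $f'$ of $B^{|s_i'|}z$ in $C'$ have $\|f_i-f_i'\|\le\frac2{25}$.

That a rule does not fit is witnessed by at most four elements of $V$. So every violation of (C1)–(C3) is witnessed by a tuple of bounded length satisfying a Presburger condition. After padding the tuples to a common length, the three conditions say that $V$ avoids one Presburger relation $R$. Let $S=S_R$.

**The immortal case.** Let $\alpha^n\in[1/3,2/3]^2$ have the $n$th configuration of an infinite computation as its pair of expansions. Color $C_n=[200^n:2\cdot200^n-1]$ by
$$c_i(x)=\lfloor25\alpha_i^nx\rfloor\bmod25 .$$
Then (C1) holds. Each coordinate of a measurement of $z$ is one of the multiples of $1/25$ adjacent to $\alpha^n_iz$, so (C2) holds.

Condition (C3) concerns only the pairs $(C_n,C_{n+1})$. The rule applied at step $n$ fits, because
$$|\alpha_i^n-m(s_i)|\le B^{-|s_i|}/6,\qquad B^{|s_i|}\alpha_i^n\equiv B^{|s_i'|}\alpha_i^{n+1}\pmod 1,$$
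and the first inequality also holds for $\alpha_i^{n+1}$ and $s_i'$. The colored sites have lower density $1/199$. Hence $\rho(S)\ge1/(199\cdot625)=1/124375$.

**The converse.** Suppose a safe $V$ has lower density above $1/156250$. Then the colored sites have lower density above $1/250$. List the clusters $C_n$ in increasing order, with minima $a_n$ and maxima $b_n$. By (C1), $a_{n+1}\ge100b_n$. For large $n$, counting the colored sites below $a_{n+1}$ gives
$$a_{n+1}/250\le b_n,\qquad 0.4\,b_n\le a_{n+1}/250\le|C_n|+b_n/100 .$$
By the first inequality and (C3), some rule $r_n$ fits $(C_n,C_{n+1})$.

By the second inequality, at most $0.11b_n+1$ sites of $[b_n/2,b_n]$ lie outside $C_n$. Thus, for fixed $z,z'$ and all large $n$, the cluster $C_n$ contains a triple $x,\ x+z,\ x+z+z'$. Choose a measurement $f^n(z)$ of $z$ in $C_n$ whenever there is one. By (C2), for fixed $z,z'$ and large $n$,
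$$\|f_i^n(z+z')-f_i^n(z)-f_i^n(z')\|\le3/25 .$$

By a diagonal argument, choose $n_j\to\infty$ such that $f^{n_j+t}(z)$ and $r_{n_j+t}$ are eventually constant in $j$, for every $t\ge0$ and $z\ge1$. Lemma 1(1) gives $\alpha^t\in[0,1)^2$ such that the limit of $f^{n_j+t}(z)$ is within $3/25$ of $\alpha^tz$ in each coordinate. For the limiting rule at time $t$, conditions (a) and (b) give
$$\|z(\alpha_i^t-m(s_i))\|\le\tfrac16+\tfrac4{25}<\tfrac13\qquad(1\le z\le B^{|s_i|}),$$
$$\|z(B^{|s_i|}\alpha_i^t-B^{|s_i'|}\alpha_i^{t+1})\|\le\tfrac8{25}<\tfrac13\qquad(z\ge1).$$
The first bound also holds for $\alpha_i^{t+1}$ and $s_i'$.

By Lemma 1(2), the expansions of $\alpha_i^t$ and $\alpha_i^{t+1}$ begin with $s_i$ and $s_i'$, and their remaining digits agree. So the expansions are linked by rules, and the machine has an immortal configuration.

Finally, the two bounds in the theorem differ by more than $10^{-6}$. ∎

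## V. Deciding the Extreme Densities

Each property in Definition 3 is an inclusion $\theta_V(L(A))\subseteq\theta_V(L(A'))$, where $A$ and $A'$ are EP-EFAs with accepting states and $L$ denotes the accepting runs.

- For current-state and initial-state opacity, $A$ and $A'$ are copies of $S$ with suitable initial and accepting states.
- For infinite-step opacity, $A$ consists of two copies of $S$, with the initial states in the first and all states of the second accepting. Each $q\in Q_s$ is joined to its second copy by an always visible marker without data. The automaton $A'$ uses $Q_{ns}$ instead.

Let $K\ge1$ bound the step-lengths. Let $\ell=N2^{N'}$, where $N$ and $N'$ are the numbers of states of $A$ and $A'$.

### A. Elimination of Hidden Values

A *reading* $e$ is a transition of $A'$ together with a choice of which positions are visible. Given a tuple $v$ for those positions, let $H_e(v)\subseteq\mathbb N^l$ be the set of tuples for the other $l$ positions that make the guard true. The pair $(e,v)$ is *$V$-enabled* if some point of $H_e(v)$ has no coordinate in $V$.

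Any choice of enabled pairs turns $A'$ into a finite-state automaton over units. An enabled pair $(e,v)$ reads the unit $v$, or is an $\epsilon$-move if $v$ is empty. Marker transitions are always available. With the $V$-enabled pairs, this automaton accepts an observation over $V$ exactly when it belongs to $\theta_V(L(A'))$.

Acceptance of $w$ depends only, and monotonically, on the *relevant* pairs, meaning those in which $v$ is empty or a unit of $w$. If $w$ has fewer than $\ell$ units, there are at most $J$ relevant pairs, where $J$ is $\ell$ times the number of readings.

**Lemma 2.** If $V$ is unsafe, there is $u\in L(A)$ with fewer than $\ell$ transitions and $\theta_V(u)\notin\theta_V(L(A'))$. For every $k$, the relation
$$U_k=\{x\in\mathbb N^k:\{x_1,\dots,x_k\}\text{ is unsafe}\}$$
is effectively Presburger.

*Proof.* Label each prefix of a shortest violating run by its last state and by the set of states that $A'$ reaches on its observation. If two labels were equal, the part between them could be removed. This proves the bound.

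To define $U_k$, take a disjunction over the accepting paths of $A$ of length below $\ell$ and over their patterns of visible positions, and quantify the data existentially. Rejection by $A'$ is a computable Boolean combination of the statements that the relevant pairs are enabled. These statements are Presburger in $x$ and the data. ∎

The next lemma says that the hidden values of an explanation can either be moved along a long segment or be blocked by a few visible values. Given a constant $\Delta$, an integer $n\ge1$ and a set $Z\subseteq\mathbb N$, call $(e,v)$ *$(n,Z)$-free* if $H_e(v)$ contains a segment
$$h,\ h+d,\ \dots,\ h+nd$$
with $\max_i|d_i|\le\Delta$ and with $h_i\in Z$ whenever $d_i=0$.

**Lemma 3.** One can compute $\Delta$ and a function $c(n)$ with the following property. If $(e,v)$ is not $(n,Z)$-free, then there is $F\subseteq\mathbb N\setminus Z$ with $|F|\le c(n)$ such that every point of $H_e(v)$ has a coordinate in $F$.

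*Proof.* The case $l=0$ is trivial. By quantifier elimination, $H_e(v)$ is a union of at most $c_0$ sets
$$P=\{h\in r+m\mathbb Z^l:Gh\le b\}.$$
Here $c_0$ is a constant, and $(G,m)$ comes from a finite list independent of $v$. Allowing infinite entries in $b$, we may assume that the rows of $G$ include the unit vectors and their negatives.

For each $(G,m)$ and each sign vector $\sigma$, choose finitely many generators in $m\mathbb Z^l$ of the cone $\{z:\sigma_j(Gz)_j\ge0\text{ for all }j\}$. Let $\Gamma\ge1$ bound the absolute values of all their entries. Put $\Delta=K^2\Gamma$ and $n'=K^2n$.

Call a coordinate *wide* on $P$ if it takes more than $2K\Gamma n'$ values there. While some coordinate is neither constant nor wide, split $P$ according to its value. This divides $H_e(v)$ into at most $c(n)=c_0(2K\Gamma n')^K$ nonempty pieces of the same form, on each of which every coordinate is constant or wide.

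Fix a piece $P$ and $h\in P$. For a wide coordinate $i$, choose $h'\in P$ with $|h_i'-h_i|\ge K\Gamma n'$. By Carathéodory's theorem, $h'-h$ is a nonnegative combination of at most $K$ generators of one cone. One of them, $g^{(i)}$, has nonzero $i$th entry and coefficient at least $n'$. By the sign conditions, each entry of $G(h+n'g^{(i)})$ lies between the corresponding entries of $Gh$ and $Gh'$. Hence $h+n'g^{(i)}\in P$.

Put $d=\sum_i\lambda_ig^{(i)}$, where $i$ ranges over the wide coordinates. The product of the wide entries of $d$ is a nonzero polynomial in the $\lambda_i$ of degree at most $K$. So it is nonzero for some choice of $\lambda_i\in[0:K]$. Then $\max_i|d_i|\le\Delta$. For $j\in[0:n]$, the point $h+jd$ lies in $r+m\mathbb Z^l$ and is a convex combination of $h$ and the points $h+n'g^{(i)}$. Thus it lies in $P$.

Since $(e,v)$ is not free, some $i$ has $d_i=0$ and $h_i\notin Z$. This coordinate is not wide, so it is constant on $P$. Let $F$ contain one such value $h_i$ for each piece. ∎

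From now on $\Delta$ has this value. A set is *$D$-separated* if its distinct elements differ by at least $D$.

**Theorem 2.** Put $D=K\Delta+1$ and $k=K\ell+Jc(K)$. A nonempty $D$-separated set is safe if and only if it avoids $U_k$.

*Proof.* Every safe set avoids $U_k$, since its subsets are safe.

Conversely, let $V$ be nonempty, $D$-separated and unsafe, and put $Z=\mathbb N\setminus V$. Every $(K,Z)$-free pair is $V$-enabled. Indeed, the segment has $K+1$ points, and each of its at most $K$ moving coordinates lies in $V$ at no more than one of them.

Take $u$ from Lemma 2 and put $w=\theta_V(u)$. For each relevant pair that is not $V$-enabled, Lemma 3 gives a blocking subset of $V$. Let $F$ be the union of these sets and $V\cap\operatorname{val}(u)$. Then $F\subseteq V$, $|F|\le k$ and $\theta_F(u)=w$. Every relevant $F$-enabled pair is $V$-enabled, so $F$ is unsafe. Padding $F$ with elements of $V$ gives a tuple in $V^k\cap U_k$. ∎

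### B. Revealing a Positive Fraction

We need a form of Szemerédi's theorem in which the parameters lie at separated scales. It also follows from the infinitary theorem stated in Hernández's preprint [11], and we claim no novelty for it. We include a proof from published results, following the strategy of [10], [11]. It uses four facts.

**(E1) Correspondence [17].** Let $V$ have positive upper Banach density, let $\chi\in\Omega=\{0,1\}^{\mathbb Z}$ be its indicator, and let $T$ be the shift. There is an ergodic invariant measure $\mu$, carried by the limit points of $T^n\chi$ as $n\to+\infty$, such that $f(x)=x(0)$ has positive integral.

**(E2) Structure theorem [18].** On an ergodic system, define
$$\|F\|_{U^1}=\Big|\int F\Big|,\qquad \|F\|_{U^{r+1}}^{2^{r+1}}=\lim_H\frac1H\sum_{h=1}^H\|F\cdot T^hF\|_{U^r}^{2^r}$$
for bounded real $F$. These seminorms increase with $r$. The $U^r$ seminorm is at most the $L^{2^r}$ norm, and vanishes on functions orthogonal to a factor that is an inverse limit of nilsystems. Hence, given $0\le f\le1$, $r$ and $\varepsilon>0$, there are a factor map $\pi$ onto an ergodic nilsystem $(Y,\eta,T)$ and a continuous $g:Y\to[0,1]$ with $\|f-g\circ\pi\|_{U^r}<\varepsilon$.

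**(E3) Nilsystems [19], [20].** An ergodic nilsystem is uniquely ergodic and distal. By Ellis's theorem, every pointwise limit of powers of $T$ is therefore a bijection of $Y$. For $y\in Y$, continuous $g$ and integer linear forms $\psi_i$, the averages of $\prod_ig(T^{\psi_i(t)}y)$ converge along every Følner sequence. Hence all translation-invariant means agree on this function of $t$.

**(E4) Uniform recurrence [21].** For $\delta>0$ and $p\ge1$ there is $\kappa(\delta,p)>0$ such that, in every measure-preserving system, $0\le F\le1$ and $\int F\ge\delta$ imply
$$\liminf_N\frac1N\sum_{t=1}^N\int\prod_{i=0}^pT^{it}F\ge\kappa(\delta,p).$$

**Lemma 4.** Let $V$ have positive upper Banach density, and let $s,p,q,\lambda$ be positive integers. There are integers $t_0\ge1$ and $t_j\ge\lambda t_{j-1}$, $j\in[1:s]$, such that
$$t_0+c_1t_1+\dots+c_{j-1}t_{j-1}+qt_j\in V\tag{1}$$
for all $j\in[1:s]$ and all $c_1,\dots,c_{j-1}\in[0:p]$.

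*Proof.* Assume $p\ge q$. Let $\psi_1,\dots,\psi_r$ be the forms in (1). They are distinct and have coefficient 1 at $t_0$, so they are pairwise linearly independent. Take $\mu,f$ from (E1) and put $\delta=\int f\,d\mu$. Take $\pi,Y,g$ from (E2), with $\varepsilon<\delta/2$ to be fixed at the end.

*Step 1: a generic point* (cf. [22]). The image $\nu$ of $\mu$ under $x\mapsto(x,\pi x)$ is ergodic on $\Omega\times Y$. Choose a generic point $(x,z)$ for $\nu$ and $n_i\to\infty$ with $T^{n_i}\chi\to x$. Along a nonprincipal ultrafilter, the maps $T^{n_i}$ converge pointwise to a bijection of $Y$. Let $y$ be the preimage of $z$, and put $\omega=(\chi,y)$.

Then $(x,z)$ is a limit point of the forward orbit of $\omega$. So $\omega$ is generic for $\nu$ along some intervals $I_N$ of length $N$ that tend to $+\infty$.

*Step 2: a mean.* Let $\Lambda$ be an ultralimit of the averages over $\{t:qt\in I_N\}$. Let
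$$M=\Lambda_{t_0}\Lambda_{t_1}\cdots\Lambda_{t_s},$$
with $t_s$ averaged first. This is a translation-invariant mean on $\mathbb Z^{s+1}$. It gives mass 1 to the set where $t_0\ge1$ and $t_j\ge\lambda t_{j-1}$ for all $j$.

For each $i$, the functional $F\mapsto M(F(T^{\psi_i(t)}\omega))$ on continuous functions is a probability measure. Shifting $t_0$ shows that it is invariant. Averaging over the last variable of $\psi_i$, whose coefficient is $q$, shows that it is at most $q\nu$. By ergodicity it equals $\nu$.

*Step 3: a Cauchy–Schwarz bound.* We claim that for continuous $F$ with $|F|\le1$, real sequences $b_i$ with $|b_i|\le1$, and $m\in[1:r]$,
$$\Big|M\Big(F(T^{\psi_1(t)}\omega)\prod_{i=2}^mb_i(\psi_i(t))\Big)\Big|\le C_m\|F\|_{U^m}.\tag{2}$$
Here $C_m$ depends only on the forms, which may be numbered in any order. The case $m=1$ is Step 2.

For $m>1$, choose an integer vector $e$ with $\psi_m(e)=0$ and $a=\psi_1(e)>0$. Replace $t$ by $t+he$, average over $h\in[1:H]$, and remove $b_m$ by Cauchy–Schwarz. By induction, the square of the left side of (2) is at most
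$$C_{m-1}\,\mathbb E_{h,h'\in[1:H]}\|F\cdot T^{a(h-h')}F\|_{U^{m-1}}
\le C_{m-1}\Big(\frac1H\sum_{|n|\le aH}\|F\cdot T^nF\|_{U^{m-1}}^{2^{m-1}}\Big)^{1/2^{m-1}}.$$
As $H\to\infty$, this tends to $C_{m-1}(2a)^{1/2^{m-1}}\|F\|_{U^m}^2$, which proves (2).

Put $\gamma(n)=g(T^ny)$. Applying (2) to $F(x,y')=f(x)-g(y')$ and telescoping gives
$$\Big|M\prod_i1_V(\psi_i(t))-M\prod_i\gamma(\psi_i(t))\Big|\le C\varepsilon,\tag{3}$$
where $C$ depends only on the forms.

*Step 4: positivity.* By (E3), we may evaluate the second term of (3) with any invariant mean. Use ultralimits of Cesàro averages, first over $t_0$ and then over $t_s,\dots,t_1$. Put
$$g_0=g,\qquad g_j=\prod_{i=0}^pT^{it_j}g_{j-1}.$$
By unique ergodicity and $0\le g\le1$, the average over $t_0$ is at least $\int g_s\,d\eta$.

Put $\delta_0=\delta/2$ and $\delta_j=\kappa(\delta_{j-1},p)/2$. We have $\int g_0\ge\delta_0$. If $\int g_{j-1}\ge\delta_{j-1}$, then (E4) shows that $\int g_j\ge\delta_j$ for a set of $t_j$ of lower density at least $\delta_j$. So the second term of (3) is at least $(\delta_1\cdots\delta_s)\,\delta_s$, which does not depend on $\varepsilon$.

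For small $\varepsilon$, the first term of (3) is therefore positive. By Step 2, some $t$ with the required growth satisfies (1). ∎

The first notion below is a cone version of Rado's columns condition; compare [7], [8].

**Definition 5.** Let $L\subseteq\mathbb N^k$ be a linear set with base point $b$. Let $\mathcal M$ and $\mathcal G$ be the monoid and the group generated by its periods.

- $L$ is *graded* if there are an ordered partition $X_1,\dots,X_s$ of $[1:k]$, an integer $q\ge1$ and $u_1,\dots,u_s\in\mathcal M$, such that $u_j$ equals $0$ on $X_1\cup\dots\cup X_{j-1}$ and equals $q$ on $X_j$.
- The *trace* of $L$ is $\{a\in\mathbb Z:a\mathbf 1\in b+\mathcal G\}$.

For a fixed partition, gradedness is the feasibility of a rational linear program. The trace is empty, a single point or a residue class, and is computed by integer linear algebra.

Define
$$W_n=\mathbb N\cap\bigcup_{j\ge1}\big[2^{nj},\,2^{nj}+2^{n(j-1)}\big),\qquad W_{a,n}=W_n\cap(a+n!\,\mathbb Z).$$
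The set $W_{a,n}$ has positive lower density and is $n!$-separated. A finite automaton recognizes the binary expansions of its elements.

**Theorem 3.** Let $R\subseteq\mathbb N^k$ be a finite union of linear sets.

1. If $a\in\mathbb N$ lies in the trace of no graded component, then $W_{a,n}$ avoids $R$ for all large $n$.
2. If the traces of the graded components cover $\mathbb N$, then no set of positive upper Banach density avoids $R$.

*Proof.* 1) Let $L$ be a graded component, so that $a\mathbf 1-b\notin\mathcal G$. The finitely generated abelian group $\mathbb Z^k/\mathcal G$ is residually finite. Hence $a\mathbf 1-b\notin\mathcal G+n!\,\mathbb Z^k$ for all large $n$, and $W_{a,n}$ avoids $L$.

It remains to show that a component containing a point $x\in W_n^k$ for infinitely many $n$ is graded. Group the coordinates of $x$ by the interval of $W_n$ in which they lie. Along a subsequence, this gives a fixed ordered partition $X_1,\dots,X_s$, with left endpoints $\beta_1<\dots<\beta_s$. As $n\to\infty$, we have $\beta_1\to\infty$, $\beta_{j+1}/\beta_j\to\infty$, and $x_i/\beta_j\to1$ for $i\in X_j$.

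Write $x=b+w_1+\dots+w_s$, where $w_j$ collects the periods that vanish on $X_1\cup\dots\cup X_{j-1}$ but not on $X_j$. All terms are nonnegative, so each such period is used at most $2\beta_j$ times. Along a further subsequence, $w_j/\beta_j$ converges to a nonnegative real combination of periods. The limit is 0 on the earlier classes. It is 1 on $X_j$, because $b+w_1+\dots+w_{j-1}=o(\beta_j)$.

These conditions form a rational linear program, so they have a rational solution. Clearing denominators shows that the component is graded.

2) Let $V$ have positive upper Banach density. The single-point traces cover only a finite set. So some graded component $L$ has a trace $a+m\mathbb Z$, with $0\le a<m$, such that $V'=\{t\in\mathbb N:a+mt\in V\}$ has positive upper Banach density.

Let $p_i$ be the periods of $L$, and let $p^*$ be their sum. There are integers $\alpha_i,\beta_i$ with
$$a\mathbf 1-b=\sum_i\alpha_ip_i,\qquad m\mathbf 1=\sum_i\beta_ip_i.$$
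Consider
$$x'=t_0\mathbf 1+t_1p^*+\sum_{j=1}^st_{j+1}u_j .$$
A coordinate of $x'$ in $X_j$ has the form (1), with last term $qt_{j+1}$. By Lemma 4, we can choose $t$ with $x'\in(V')^k$, $t_0\ge1$ and $t_1\ge t_0\max_i(|\alpha_i|+|\beta_i|)$. Then $x=a\mathbf 1+mx'$ lies in $V^k$, and
$$x=b+\sum_i(\alpha_i+t_0\beta_i+mt_1)p_i+m\sum_jt_{j+1}u_j\in L .$$
This completes the proof. ∎

**Algorithm 1 (deciding $\rho(S)>0$).**

- **Step 1)** Compute $D$, $k$ and the components of $U_k$.
- **Step 2)** Determine the graded components and their traces. If these traces cover $\mathbb N$, answer no.
- **Step 3)** Otherwise take an uncovered $a\in\mathbb N$. Find $n$ such that $n!\ge D$ and $W_{a,n}$ avoids $U_k$. Answer yes and return $W_{a,n}$.

Each test in Step 3 is an emptiness test for finite automata, since Presburger relations are recognizable in binary.

**Theorem 4.** For an EP-EFA with Presburger guards, the following are equivalent, and Algorithm 1 decides them.

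1. Some safe set has positive upper Banach density.
2. $\rho(S)>0$.
3. Some set $W_{a,n}$ is safe.

*Proof.* Clearly 3) implies 2), and 2) implies 1). If the algorithm answers no, then 1) fails by Theorem 3(2), since safe sets avoid $U_k$. Otherwise Step 3 terminates by Theorem 3(1). Its output is $D$-separated, and is therefore safe by Theorem 2. ∎

**Remark 1.** The first-order theory of addition and binary-automatic predicates is decidable. So the output of Algorithm 1 is an admissible observation predicate in the framework of [1]. By Example 1, it cannot always be replaced by a Presburger predicate.

**Example 2.** The relation $x+y=z$ is graded, but its trace is $\{0\}$. Hence $\rho(S_R)>0$ for this relation. The relation of Example 1 is not graded. Now let $R$ be given by
$$y>2x,\qquad z_1>2y,\qquad z_2-z_1=z_3-z_2=y-x .$$
It has periods $p_1=(1,2,4,5,6)$, $p_2=(0,1,2,3,4)$ and $p_3=(0,0,1,1,1)$, and base point $p_2+p_3$. It is graded by $\{1\},\{2\},\{3,4,5\}$. Its trace is $\mathbb Z$, because $\mathbf 1=p_1-p_2-p_3$. Hence $\rho(S_R)=0$.

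### C. Revealing Almost All Values

Sets of density close to 1 are not separated, so Theorem 2 does not apply to them.

**Example 3.** Consider current-state opacity for a system with two transitions from its initial state. One has step-length 1 and the true guard, and leads to the only secret state. The other has guard $x_1<x_2\le2x_1$, and leads to the only non-secret state. A visible value $v$ is explained exactly when some value in $[v/2,2v]$ is hidden.

No cofinite set is safe. However, hiding 0 and the powers of 2 is safe, so $\rho(S)=1$. For $B\ge2$, every unsafe subset of $\{x:x>B\}$ has more than $B$ elements. Thus the separation hypothesis in Theorem 2 is necessary.

We first find a sparse periodic set that serves all long segments at once.

**Lemma 5.** For $0<\varepsilon<1$ there are a prime $P>\Delta$ and $E\subseteq\mathbb Z/P\mathbb Z$ with $|E|\le\varepsilon P$ and the following property. For all $l\in[1:K]$ and $h,d\in\mathbb Z^l$ with $0<|d_i|\le\Delta$ for every $i$, there is $j\in[0:P-1]$ such that every $h_i+jd_i$ lies in $E$ modulo $P$.

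*Proof.* Put each residue into $E$ independently with probability $\varepsilon/2$. Fix $h$ and $d$. Each of the $P$ sets $\{h_i+jd_i:i\in[1:l]\}$ meets at most $K^2$ of these sets, itself included. So at least $P/K^2$ of them are pairwise disjoint.

Hence the property fails with probability at most
$$K(2\Delta P)^K\big(1-(\varepsilon/2)^K\big)^{P/K^2},$$
which tends to 0 as $P\to\infty$. By Markov's inequality, $|E|\le\varepsilon P$ with probability at least $1/2$. ∎

**Definition 6.** The statement $\operatorname{Leak}(n,B)$ says that there are $u\in L(A)$ with fewer than $\ell$ transitions and $F_0\subseteq\operatorname{val}(u)\setminus[0:B]$, such that $A'$ rejects $\theta_{F_0}(u)$ when exactly the $(n,Z)$-free pairs are enabled. Here
$$Z=[0:B]\cup(\operatorname{val}(u)\setminus F_0).$$

There are finitely many directions $d$, so freeness is Presburger in $n$, $B$ and the data. As in Lemma 2, $\operatorname{Leak}(n,B)$ is effectively a Presburger formula in $(n,B)$.

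**Theorem 5.** For an EP-EFA with Presburger guards, the following are equivalent, and hence decidable.

1. $\rho(S)=1$.
2. The upper densities of safe sets have supremum 1.
3. The Presburger sentence $\forall n\ge1\ \exists B\ \neg\operatorname{Leak}(n,B)$ is true.
4. For every $\varepsilon>0$, some ultimately periodic safe set has density at least $1-\varepsilon$.

*Proof.* Clearly 4) implies 1), and 1) implies 2).

*2) implies 3).* Suppose that for some $n$, $\operatorname{Leak}(n,B)$ holds for every $B$. Given $B$, take its witnesses $u,F_0$ and put $w=\theta_{F_0}(u)$. Let $F$ be the union of $F_0$ and the blocking sets from Lemma 3 for all relevant pairs that are not $(n,Z)$-free.

Then $F\cap Z=\varnothing$. Hence $\theta_F(u)=w$, and all elements of $F$ exceed $B$. Every relevant $F$-enabled pair is free, so $F$ is unsafe. Also $|F|\le k'=K\ell+Jc(n)$, and this bound is independent of $B$.

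Thus $U_{k'}$, and so one of its components, contains tuples with arbitrarily large minimum. Let $b$ be the base point of this component and $p^*$ the sum of its periods. Every entry of $p^*$ is positive. Let $M$ be the largest entry.

At least $N/M-O(1)$ of the tuples $b+jp^*$ lie in $[0:N]^{k'}$. A safe set omits an entry of each, and any integer occurs in at most $k'$ of them. So every safe set has upper density at most $1-1/(k'M)$, contrary to 2).

*3) implies 4).* Take $P,E$ from Lemma 5, and $B$ with $\neg\operatorname{Leak}(P,B)$. The set
$$V=\{x>B:\ x\bmod P\notin E\}$$
is ultimately periodic and has density at least $1-\varepsilon$.

Suppose it is unsafe. Take $u$ from Lemma 2 and put $F_0=V\cap\operatorname{val}(u)$. The corresponding set $Z$ is disjoint from $V$. By Lemma 5, the segment of any $(P,Z)$-free pair has a point whose moving coordinates all lie in $E$ modulo $P$. Its other coordinates lie in $Z$, so the pair is $V$-enabled.

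Therefore $A'$ also rejects $\theta_{F_0}(u)=\theta_V(u)$ when only the free pairs are enabled. This gives $\operatorname{Leak}(P,B)$, a contradiction. ∎

**Remark 2.** The set in 4) is computable from $S$ and a rational $\varepsilon$, by searching first for $(P,E)$ and then for $B$. The formulas used in this section are large, and we have not determined the complexity of either decision problem.

## VI. Conclusion

We have studied how much data an opaque EP-EFA can leave visible, for natural-number data and Presburger guards. Both extreme cases of the optimal lower density are decidable, and in both cases an observation predicate can be synthesized. The optimal value itself cannot be approximated within an absolute constant.

The decision procedures apply equally to upper density. The proof of inapproximability does not, because it needs the visible set to be dense at every large scale. Whether the optimal upper density is approximable remains open, as does the extension to vector-valued data.
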